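# Saving Labels Is NP-Hard for Linear-Threshold Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether an efficient algorithm for learning linear-threshold functions can save labels whenever the data allow it. We prove that such an algorithm exists if and only if NP ⊆ BPP. For small $\varepsilon$ we build distributions on $\mathbb R^d$ under which every linear-threshold function can be learned to error $\varepsilon$ from $O(d^2\ln(1/\varepsilon))$ noise-free labels. Yet, unless NP ⊆ BPP, no polynomial-time algorithm succeeds on them with $\mathrm{poly}(d)\,\varepsilon^{-1+\delta}$ labels, for any $\delta>0$. This nearly matches the cost of passive learning. In the on-line model we exhibit streams on which large savings are possible, while efficient algorithms do essentially no better than a Perceptron that queries at a fixed rate. Under a stronger hardness assumption on satisfiability, both gaps become exponential.

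## 1 Introduction

A selective sampling algorithm reads unlabelled instances one at a time and chooses which labels to pay for. Cesa-Bianchi, Gentile and Zaniboni [6] showed that the first-order and second-order Perceptron algorithms can skip labels at random and still keep their worst-case mistake bounds in expectation. In their experiments, margin-driven queries clearly beat queries made at a fixed rate. Their theorems, however, express the number of labels through the algorithm's own margins, and so do not say how it compares with the number actually needed.

Savings cannot be promised on all data, since some distributions leave nothing to save [8, 13]. Efficient algorithms with provable savings therefore assume well-behaved instances [10, 1, 25] or a stochastic model for the labels [12, 5]. Without such assumptions, the natural goal is an efficient algorithm that uses few labels *whenever some algorithm does*.

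If running time is ignored, this goal has been reached [8, 9, 16, 22], by methods that work with exponentially many linear-threshold functions. Polynomial time is possible after changing the question. One can compete with algorithms that must label a pool without a single error [15], or draw the target from a prior that is easy to sample [23]. For explicitly listed classes, the optimal number of queries is hard to approximate within a logarithmic factor [21]. To our knowledge, no result ruled out an efficient, nearly optimal algorithm for linear-threshold functions.

We rule it out, in two models.

- When the aim is an accurate classifier, an efficient algorithm cannot even improve on the exponent of passive learning on all distributions of small label complexity, unless NP ⊆ BPP. If NP ⊆ BPP, a nearly optimal efficient algorithm exists (Theorem 1).
- In the on-line model of [6], for any $\alpha\in(0,1)$, there are streams of length $T$ on which about $T^\alpha$ labels suffice to keep a polynomial mistake bound. An efficient algorithm with such a bound needs about $T^{1-\alpha}$ labels, unless NP ⊆ BPP (Theorem 2).

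The lower bounds hold for noise-free, independent examples. They allow the algorithm to know the distribution and to use any kind of hypothesis.

Trade-offs between time and sample size are known in passive learning, for specially designed classes [11] and for noisy halfspaces [7]. Blanc et al. [3] base such trade-offs on NP-hardness, again for specially designed classes. Here the class is the standard one, and fitting it is a linear program. The difficulty lies in choosing the labels. We borrow two devices from complexity theory: gap amplification by graph products [2], and the recovery of an NP witness by list decoding [14, 20]. The main new ingredient is geometric. It makes *all* halfspaces cheap to learn once a short secret is known.

## 2 Preliminaries, notation

A *target* $u\in\mathbb R^d$ gives the instance $x\in\mathbb R^d$ the label $\mathrm{SGN}(u^\top x)$, where $\mathrm{SGN}(0)=+1$. It has *margin* $\gamma$ on a set if $|u^\top x|\ge\gamma\|u\|\|x\|$ throughout that set. A *source* $P$ is a distribution on $\mathbb R^d$ described by a Boolean circuit of size $S\ge d$, which maps a random seed to a rational vector.

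Let $\varepsilon\le1/8$. An algorithm *reaches error $\varepsilon$ with $Q$ labels* on $P$ if, for every target, with probability at least $2/3$ it queries at most $Q$ labels and outputs a classifier of error at most $\varepsilon$ under $P$. The *label complexity* $\Lambda(P,\varepsilon)$ is the least such $Q$ over selective sampling algorithms that know $P$, have unlimited time, and read at most $(d/\varepsilon)^4$ independent instances. The last restriction excludes gaps that would come merely from exponentially rare instances.

In the *on-line model*, the algorithm predicts the label of each of $T$ instances and then decides whether to query it. All wrong predictions count as mistakes, whether queried or not.

An *efficient* algorithm is randomized and runs in time $\mathrm{poly}(S,1/\varepsilon)$, or $\mathrm{poly}(S,T)$ in the on-line model. It receives the circuit of $P$, and it may also request the label of the instance produced by any seed of its choice.

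We use three published results.

**Fact 1** [17, 27]. *For every $\delta>0$ there is a deterministic polynomial-time map from Boolean circuits to graphs with the following property. If the graph has $\nu\ge2$ vertices, its largest independent set has size at least $\nu^{1-\delta}$ when the circuit is satisfiable, and at most $\nu^\delta$ otherwise.*

**Fact 2** [24]. *Suppose a randomized algorithm running in time $t(s)$ finds, with probability at least $1/2$, the satisfying assignment of any circuit of size at most $s$ that has exactly one. Then satisfiability is decidable in randomized time $\mathrm{poly}(s)\,t(\mathrm{poly}(s))$.*

**Fact 3** [14]. *Let $f:\mathbb F_2^\ell\to\{-1,+1\}$ be a randomized procedure with $\mathbb E[f(e)(-1)^{e\cdot w}]\ge\kappa$ for uniform $e$. With $\mathrm{poly}(\ell,1/\kappa)$ time and calls to $f$, one can output a list that contains $w$ with probability at least $1/2$.*

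## 3 The sources and their analysis

A *pattern* is a vector $\sigma$ with entries in $\{-1,0,+1\}$. A sign vector $a$ *extends* $\sigma$ if $a_i=\sigma_i$ whenever $\sigma_i\ne0$. We first turn satisfiability into a question about patterns.

**Lemma 1** *For every $\delta_0\in(0,1)$ there is a polynomial $p(s)\ge s$ with the following property. Given a circuit $\psi$ of size at most $s$ and an integer $N\ge p(s)$, one can draw in time $\mathrm{poly}(s,\log N)$ a random pattern $\tau$ of length $r=p(s)\lceil2\log_2N\rceil$ such that:*

- *if $\psi$ is satisfiable, some sign vector extends $\tau$ with probability at least $N^{-\delta_0}$;*
- *otherwise, every sign vector extends $\tau$ with probability at most $1/N$.*

*Proof.* Apply Fact 1 with $\delta_0/3$, and let $p(s)$ bound $\nu$. Take the least $j$ with $\nu^j\ge N^2$, so that $\nu^j\le N^3$. Use $j$ blocks of $\nu$ coordinates and pad with zeros. In each block independently, choose a uniform vertex, and write $+1$ at that vertex, $-1$ at its neighbours, and $0$ elsewhere.

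Within a block, the vertices whose patterns are extended by a fixed sign vector form an independent set. Conversely, the $\pm1$ indicator of an independent set extends the patterns of all its members. So the best probability is at least $\nu^{-j\delta_0/3}\ge N^{-\delta_0}$ in the first case, and at most $\nu^{-j(1-\delta_0/3)}\le1/N$ in the second. $\square$

From now on, $\varphi$ is a circuit of sufficiently large size $s$ with exactly one satisfying assignment $w\in\mathbb F_2^\ell$. Let $H$ be a $k\times\ell$ matrix over $\mathbb F_2$, and identify $\mathbb F_2^k$ with $\{-1,+1\}^k$. For each *index* $c\in\mathbb F_2^k$, let
$$\varphi_c(w')=\varphi(w')\wedge[Hw'=c].$$
These circuits have a common size bound $s'=\mathrm{poly}(s,k)$. Only one is satisfiable, namely the one with the *secret index* $c^*=Hw$.

Fix $N\ge p(s')$, let $r$ be the pattern length in Lemma 1, and put
$$n=k+r,\qquad d=n+1,\qquad \eta=\frac1{24n^2},\qquad \theta=\frac\eta{24}.$$
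Instances have the form $x=(1,z)$ with $z\in\mathbb R^n$. For $u=(u_0,v)$ we write $u(z)=u_0+v^\top z$.

Let $V=\{\pm e_1,\dots,\pm e_n\}$ be the vertex set of the unit $\ell_1$ ball. For each index $c$ define
$$z_c=\Big(1+\frac1{2n}\Big)\frac{(c,0)}k,\qquad V_c=V\cup\{z_c\}.$$
A *segment* of $V$ or $V_c$ joins two distinct points of that set. There are at most $3n^2$ segments in either case.

Our sources are mixtures of the distributions in Figure 1, and have size $S=\mathrm{poly}(s,k,\log N,\log G)$.¹ A *bump* is a point just outside the $\ell_1$ ball, above the face described by its pattern. All points satisfy $\|z\|_1\le2$.

---

**DISTRIBUTIONS** $B$, $F$, $F^+$. Parameters: $\varphi$, $H$, $N$, and a grid size $G$.

Draw a uniform index $c$. Output $(1,z)$, with $z$ generated as follows.

- **$B$ (bumps).** Draw $\tau$ for $\varphi_c$ as in Lemma 1, and let $\sigma=(c,\tau)$ be the pattern of the bump. Draw $\zeta\in\mathbb R^n$ with independent coordinates, each uniform on $G+1$ equally spaced points from $-\eta/(2n)$ to $\eta/(2n)$. Set $z=(1+\eta)\,\sigma/\|\sigma\|_1+\zeta$.
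- **$F$.** Draw a uniform segment of $V$. Let $z$ be uniform on $G+1$ equally spaced points of it, endpoints included.
- **$F^+$.** Proceed as in $F$, with $V_c$ in place of $V$.

---

Figure 1: The components of the sources.

We begin with two targets that are hard to tell apart.

**Lemma 2** *Let $u^+=(1,0)$, which labels every point $+1$. There is a target $u^*$ that is negative on a set of $B$-probability at least $2^{-k}N^{-\delta_0}$, and positive on every point generated in Figure 1 with an index $c\ne c^*$. Both targets have margin $d^{-3}$ on the supports of $B$ and $F$.*

*Proof.* Let $a'$ be the sign vector that Lemma 1 provides for $\varphi_{c^*}$. Put $a=(c^*,a')$ and $u^*=(1+\eta/4,-a)$. Recall that $\|\zeta\|_1\le\eta/2$.

If $a$ extends the pattern $\sigma$ of a bump $z$, then $u^*(z)\le\eta/4-\eta+\eta/2=-\eta/4$. This happens with probability at least $2^{-k}N^{-\delta_0}$, and only for index $c^*$. Otherwise $a^\top\sigma/\|\sigma\|_1\le1-2/n$, and $u^*(z)\ge1/n$.

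On the $\ell_1$ ball we have $u^*\ge\eta/4$. For $c\ne c^*$ we have $u^*(z_c)\ge1-(1+\frac1{2n})(1-\frac2n)>0$, so $u^*$ is positive on all segments of $V_c$. The margin claim follows for large $n$ from $\|u^*\|\le\sqrt{n+2}$ and $\|x\|\le\sqrt5$. $\square$

We now show that an algorithm that knows $c^*$ can cope with every target. A hyperplane that cuts deeply into the $\ell_1$ ball can be located from its crossings with the segments. A hyperplane that does not can separate only bumps with compatible patterns.

Let $W$ be $V$ or some $V_c$. For distinct $p,q\in W$, let $\lambda_{pq}(u)$ be the fraction of the length of $[p,q]$ on which $u<0$. Define
$$\beta(u)=\min_{q\in W}\ \max_{p\in W\setminus\{q\}}\lambda_{pq}(u).$$
Let $p^*\ne q^*$ minimize and maximize $u$ on $W$. Then
$$\beta(u)=\lambda_{p^*q^*}(u).\tag1$$
Indeed, $\lambda_{pq}$ is symmetric and is nonincreasing in $u(p)$ and $u(q)$. So the inner maximum equals $\lambda_{p^*q^*}$ for $q=q^*$. For any other $q$ it is at least as large: take $p=p^*$, or $p=q^*$ if $q=p^*$.

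---

**ALGORITHM** Segment sampling. Parameter: the set $W$.

**On an instance** lying on a segment of $W$:

1. If it lies between two (possibly equal) earlier instances of that segment with the same label, assign it that label.
2. Otherwise query its label.

**To form a classifier** $h$:

1. Find $\hat u$ consistent with all labels known on the segments, by linear programming.
2. If $\beta(\hat u)<2\theta$, set $h\equiv+1$. If $\beta(\hat u)>1-2\theta$, set $h\equiv-1$.
3. Otherwise set $h(z)=\mathrm{SGN}(\hat u(z))$.

---

Figure 2: The segment sampling algorithm.

By convexity, the labels assigned in Figure 2 are correct. The *gap* $g$ is the largest relative length of a subinterval of a segment of $W$ with no past instance in its interior.

**Lemma 3** *On $t$ independent, identically distributed instances, the algorithm in Figure 2 queries at most $12n^2(1+\ln t)$ labels in expectation. If each grid point of each segment has probability at least $\pi/(G+1)$, then for every integer $j\ge1$,*
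$$\Pr(g>j/G)\le3n^2(G+1)\exp\Big(-\frac{\pi tj}{G+1}\Big).$$

*Proof.* The $i$-th instance falling on a segment is queried only if it is the unique leftmost or unique rightmost instance of its label among the first $i$. At most four of these $i$ instances have that property, so by exchangeability the probability is at most $4/i$. Sum over $i$ and over the segments.

If $g>j/G$, some run of $j$ consecutive grid points has never been drawn. A union bound over these runs gives the second claim. $\square$

**Lemma 4** *For every target, if $g\le\theta/2$, then the classifier $h$ of Figure 2 satisfies one of the following.*

*(a) Its error under $B$ is at most $O(n^7g)+1/G$.*

*(b) A single sign vector extends the patterns of all bumps misclassified by $h$. Moreover, if $W=V_c$, none of these bumps has index $c$.*

*Proof.* We may assume that the target $u$ is nonzero, since $0$ and $u^+$ give the same labels. On every segment,
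$$|\lambda_{pq}(u)-\lambda_{pq}(\hat u)|\le g.\tag2$$
Indeed, if all known labels on the segment are positive, both numbers lie in $[0,g]$. If all are negative, both lie in $[1-g,1]$. Otherwise $u$ and $\hat u$ change sign in the same direction, between the same two consecutive instances. It follows from (2) that $|\beta(u)-\beta(\hat u)|\le g$.

*Case 1: $2\theta\le\beta(\hat u)\le1-2\theta$.* Take $p^*,q^*$ as in (1) for $u$, and write $\lambda=\lambda_{p^*q^*}$. Then $\lambda(u)\in[3\theta/2,1-3\theta/2]$, so both labels are known on $[p^*,q^*]$. Together with (2), this shows that both $u$ and $\hat u$ are negative at $p^*$ and positive at $q^*$.

Rescale each so that its values at these two points differ by $1$. The values are then $-\lambda$ and $1-\lambda$. For any other $z\in W$,
$$u(z)=\lambda\Big(\frac1{\lambda_{p^*z}}-1\Big)-(1-\lambda)\Big(\frac1{1-\lambda_{zq^*}}-1\Big),$$
because the two terms are the positive and the negative part of $u(z)$. The same identity holds for $\hat u$, with its own fractions.

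For $u$, monotonicity gives $\lambda_{p^*z}\ge\lambda$ and $1-\lambda_{zq^*}\ge1-\lambda$. By (2), all denominators are therefore at least $\theta$, for both $u$ and $\hat u$. Applying (2) again gives $|u-\hat u|\le4g/\theta^2$ on $W$. Since $W\supseteq V$, every coordinate of $u-\hat u$ is at most $4g/\theta^2$ in absolute value. A misclassified bump thus satisfies $|u(z)|\le12g/\theta^2$.

Now $1=v^\top(q^*-p^*)\le3\|v\|_\infty$, so $|v_i|\ge1/3$ for some $i$. Condition on everything except $\zeta_i$. A misclassification confines $\zeta_i$ to an interval of length $72g/\theta^2$, which has probability at most $72gn/(\theta^2\eta)+1/G$. This proves (a).

*Case 2: $\beta(\hat u)<2\theta$.* Now $\beta(u)\le3\theta$, and (1) gives
$$\min_Wu\ \ge\ -4\theta\max_W|u|\ \ge\ -4\theta\big(|u_0|+2\|v\|_\infty\big).\tag3$$
Since $\min_Vu=u_0-\|v\|_\infty$ and $u\ne0$, this forces $u_0>0$. Rescale so that $u_0=1$. Then (3) yields
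$$\|v\|_\infty\le\frac{1+4\theta}{1-8\theta}\le1+\eta,\qquad \min_Wu\ge-16\theta.$$

Let $z$ be a bump with $u(z)\le0$, whose pattern $\sigma$ has $j$ nonzero entries. As $|v^\top\zeta|\le\eta$, we have $-v^\top\sigma/j\ge(1-\eta)/(1+\eta)\ge1-2\eta$. Hence, whenever $\sigma_i\ne0$,
$$-v_i\sigma_i\ \ge\ j(1-2\eta)-(j-1)(1+\eta)\ \ge\ 1-\frac1{8n}.$$
So the sign vector of $-v$ extends $\sigma$. If this bump has index $c$, then also
$$u(z_c)\le1-\Big(1+\frac1{2n}\Big)\Big(1-\frac1{8n}\Big)\le-\frac1{4n}<-16\theta,$$
which is impossible when $z_c\in W$. This proves (b).

*Case 3: $\beta(\hat u)>1-2\theta$.* Then $\beta(-u)\le3\theta$ by (1), and every misclassified bump has $-u(z)\le0$. Apply the argument of Case 2 to $-u$. $\square$

In case (b), all misclassified bumps share one index. By Lemma 1,
$$B(\text{misclassified bumps of index other than }c^*)\le2^{-k}/N.\tag4$$

## 4 The hardness results

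To distinguish $u^+$ from $u^*$, an algorithm has to query a point of index $c^*$. The next lemma shows that narrowing down $c^*$ by a constant factor already reveals $w$.

**Lemma 5** *Suppose that for every $H$ a randomized procedure outputs a set $\mathcal L$ of indices with $\mathbb E|\mathcal L|\le2^k/6$ and $\Pr(Hw\in\mathcal L)\ge1/3$. Then $w$ can be found with probability at least $1/2$, using $\mathrm{poly}(s,2^k)$ time and calls to the procedure.*

*Proof.* Put $f_H(c)=\Pr(c\in\mathcal L)$ and $\hat f_H(b)=\mathbb E_c[f_H(c)(-1)^{b\cdot c}]$. We have $\sum_b\hat f_H(b)(-1)^{b\cdot Hw}\ge1/3$ and $\hat f_H(0)\le1/6$. Averaging over uniform $H$, some $b\ne0$ satisfies
$$\mathbb E_H\big[\hat f_H(b)(-1)^{(H^\top b)\cdot w}\big]\ge2^{-k}/6.$$

Given $e\in\mathbb F_2^\ell$, draw $H$ uniformly subject to $H^\top b=e$, run the procedure, and draw a uniform $c$. Output $(-1)^{b\cdot c}$ if $c\in\mathcal L$, and a random sign otherwise. For uniform $e$ the matrix $H$ is uniform, so the output has correlation at least $2^{-k}/6$ with $(-1)^{e\cdot w}$. Apply Fact 3 for every $b\ne0$, and test all candidates on $\varphi$. $\square$

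We can now state the main result. For comparison, linear programming on a random labelled sample reaches error $\varepsilon$ with $O((d/\varepsilon)\ln(1/\varepsilon))$ labels on every source.

**Theorem 1** *The following statements are equivalent.*

*(i) NP ⊆ BPP.*

*(ii) Some efficient algorithm reaches error $\varepsilon$ with $\mathrm{poly}(S)\,\Lambda(P,\varepsilon/8)$ labels on every source.*

*(iii) For some $\delta>0$ and some integer $C\ge1$, an efficient algorithm reaches error $\varepsilon$ with $\mathrm{poly}(S)\,\varepsilon^{-1+\delta}$ labels on every source such that $\Lambda(P,\varepsilon^C)\le d^3$.*

*Proof.* **(iii) ⇒ (i).** We may assume that $\delta<1$ is rational. Given $\varphi$, set
$$\delta_0=\frac\delta{6C},\quad k=K\lceil\log_2s\rceil,\quad\varepsilon=2^{-\lceil(1+\delta)k\rceil},\quad N=3\varepsilon^{-C},\quad G=N^2.$$
For each $H$, consider the source
$$P=\Big(1-\frac1N\Big)B+\frac1NF^+.$$
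The quantities $S$, $n$ and $p(s')$ are at most $(sk)^{O(1)}$, with an exponent independent of $K$. We can therefore choose the constant $K$ so large that $N\ge\max\{p(s'),2^k,n^{10}\}$, and that the label budget in (iii) satisfies
$$Q\le\mathrm{poly}(S)\,2^{(1-\delta^2)k+1}\le2^k/6.$$

We first check that (iii) applies to $P$. Run Figure 2 with $W=V_{c^*}$ on $N^4\le(d/\varepsilon^C)^4$ instances. Lemma 3 applies with $\pi=1/(3n^2N^2)$. Together with Markov's inequality, it shows that with probability at least $0.8$ the algorithm queries $O(n^2\ln N)$ labels and leaves a gap $g=O(n^2\ln N/N^2)$.

In that event, case (a) of Lemma 4 gives error $o(1/N)$ under $B$. In case (b), no bump of index $c^*$ is misclassified, so (4) bounds the error under $B$ by $1/N$. Either way, the error under $P$ is less than $3/N=\varepsilon^C$. Since $n\ge2s\log_2N$, we conclude that
$$\Lambda(P,\varepsilon^C)=O\big(d^2\ln(1/\varepsilon)\big)\le d^3.\tag5$$

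Now run the efficient algorithm on $P$, answering $+1$ to each query and allowing at most $Q$ queries. Let $\mathcal L$ be the set of indices of the queried seeds, so that $|\mathcal L|\le2^k/6$. This is a run on target $u^+$. Compare it with the run on $u^*$ that uses the same randomness. With probability at least $1/3$, both runs succeed.

As $N\le2^{3Ck}$, Lemma 2 shows that the two targets disagree with probability at least
$$\tfrac12\,2^{-k}N^{-\delta_0}\ge\tfrac12\,2^{-(1+\delta/2)k}>2\varepsilon.$$
Two successful runs must therefore have different outputs. By Lemma 2, this requires $c^*\in\mathcal L$. Hence Lemma 5 finds $w$ in time $\mathrm{poly}(s)$, and Fact 2 gives (i).

**(ii) ⇒ (iii).** Take $C=2$ and run the algorithm of (ii) at accuracy $8\varepsilon^2\le\varepsilon$.

**(i) ⇒ (ii).** We use the halving method of [18, 16], implemented with oracles as in [4]. The support of $P$ has at most $2^S$ points. By the standard size bound for solutions of linear inequalities, every linear-threshold labelling of it is given by an integer vector of $\mathrm{poly}(S)$ bits. Let $U$ be the set of all vectors of that size, and let $L=\log_2|U|\ge S$.

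Draw a set $Z$ of $O(L/\varepsilon)$ instances. By Chernoff's bound, with probability at least $0.9$ the following holds for all pairs in $U$. A pair that disagrees with probability at most $\varepsilon/4$ disagrees on at most an $\varepsilon/2$ fraction of $Z$. A pair that disagrees with probability above $\varepsilon$ disagrees on a larger fraction.

Call a set $Y$ of seeds *sufficient* for a classifier $f$ if any two vectors of $U$ that agree with $f$ on $Y$ disagree on at most an $\varepsilon/2$ fraction of $Z$. The seeds of $Z$ are always sufficient.

There is also a sufficient set of size $O(L\Lambda)$, where $\Lambda=\Lambda(P,\varepsilon/8)$. To see this, fix $O(L)$ settings of the stream and coins of an optimal algorithm, such that each $u\in U$ is learned under more than half of them. Such settings exist by Hoeffding's inequality and a union bound. Run each for at most $\Lambda$ queries, answering according to $f$, and let $Y$ collect the queries. Two vectors that agree with $f$ on $Y$ share a successful setting. Both are within $\varepsilon/8$ of its output, and hence within $\varepsilon/4$ of each other.

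The algorithm works in rounds. Let $U'$ be the set of vectors consistent with the labels seen so far, and let $f$ be the majority vote of $O(L)$ almost uniform elements of $U'$. Except with probability $2^{-L}$, at every point of the support at least a quarter of $U'$ agrees with $f$. Find a smallest sufficient set $Y$ and query it.

If all its labels agree with $f$, output any vector of $U$ that agrees with $f$ on $Y$. Its error is at most $\varepsilon$. Otherwise a quarter of $U'$ is eliminated. So there are $O(L)$ rounds and $O(L^2\Lambda)$ labels.

Every step takes polynomial time given an oracle in the polynomial hierarchy; for the sampling step see [19]. Under (i), the hierarchy is contained in BPP [26]. $\square$

We turn to the on-line model. Consider the Perceptron that queries each label with a fixed probability $\rho$. On data separable with margin $\gamma$ it makes at most $1/\gamma^2$ updates, and hence at most $1/(\rho\gamma^2)$ expected mistakes. With $\rho=T^{-\alpha}$ this means $T^\alpha/\gamma^2$ mistakes and $T^{1-\alpha}$ labels. The next theorem shows that efficient algorithms cannot improve both exponents, even on sources where, for small $\alpha$, both can be greatly improved.

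**Theorem 2** *Let $\alpha\in(0,1)$ and $0<\delta<\min\{\alpha,1-\alpha\}$ be rational. There is a family of pairs $(P,T)$, with $d\le S\le T^\delta$, for which the following hold.*

*(a) Some selective sampling algorithm, given $P$, makes at most $O(d^9\ln^2T)+1/\gamma^2$ mistakes on every sequence of length $T$ that is separable with margin $\gamma$. When the instances are drawn from $P$, for every target it makes $O(d^9\ln^2T)$ mistakes and queries $O(d^2\ln T+T^\alpha)$ labels in expectation.*

*(b) Unless NP ⊆ BPP, no efficient algorithm has at most $T^{\alpha-\delta}$ expected mistakes and at most $T^{1-\alpha-\delta}$ expected labels for all pairs with large $T$ and all targets of margin $d^{-3}$ on the support of $P$.*

*Proof.* For each $\varphi$ and $H$, take
$$P=\tfrac12(B+F),\qquad T=G=2^kN,$$
with $\delta_0=\delta/2$, $k=K\lceil\log_2s\rceil$ and $N=2^{\lceil\alpha k/(1-\alpha)\rceil}$. Then $T^\alpha\le N\le2T^\alpha$ and $T^{1-\alpha}\le2^{k+1}$. Choose $K$ so large that $N\ge p(s')$ and $S\le T^\delta$.

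**(a)** Find $c^*$ by exhaustive search. Bumps lie outside the $\ell_1$ ball, and their index can be read from the signs of their first $k$ coordinates. Consider the following deterministic *basic algorithm*, which distinguishes three types of instance.

1. On the segments of $V$ it follows Figure 2, predicting the assigned label when there is one and $+1$ otherwise.
2. On bumps of index $c^*$ it predicts with a halfspace consistent with the earlier such bumps, and it queries the label.
3. On all other instances it predicts with the current classifier $h$ of Figure 2, and it does not query.

By Lemma 3, it queries $O(n^2\ln T)+N$ labels in expectation under $P$.

The support of $P$ has $T^{O(n)}$ points. By Sauer's lemma it has at most $e^L$ linear-threshold labellings, with $L=O(n^2\ln T)$. With probability at least $1-2/T$, the instances have both of the following properties, which do not involve the target.

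- Before each trial $t$, the gap is $O(n^2\ln T/t)$. This is Lemma 3 with $\pi=1/(6n^2)$.
- For each $i$, any two halfspaces that agree on the first $i$ bumps of index $c^*$ disagree on a fresh such bump with probability at most $(2L+2\ln T)/i$. This follows from a union bound over pairs.

Call this event $\mathcal E$. Fix a target, and let $m_t$ be the probability of a mistake in trial $t$, given the past and the type of the instance.

For type 1, the instance must fall in one of at most three unresolved intervals of its segment, so $m_t\le3(g+1/G)$. For type 3, Lemma 4 and (4) give $m_t=O(n^7g+1/T)$, a bound that is trivial when $g>\theta/2$. For type 2 we use the second property above. Thus, on $\mathcal E$,
$$\sum_tm_t\le R_0=O(n^9\ln^2T).$$

Let $M_t$ count the mistakes up to trial $t$. The process $\exp\big(M_t-(e-1)\sum_{i\le t}m_i\big)$ is a supermartingale. With $R=2R_0+L+\ln T$, this gives $\Pr(\mathcal E,\ M_T>R)\le e^{-L}/T$. By a union bound, with probability at least $1-3/T$ the basic algorithm makes at most $R$ mistakes for all targets simultaneously.

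Finally we add a safeguard. Before each trial, check whether some halfspace consistent with the queried labels disagrees with more than $R$ past predictions. If so, switch permanently to the Perceptron on normalized instances, querying all labels. On every separable sequence this gives at most $R+1+1/\gamma^2$ mistakes.

A halfspace that triggers the switch would have produced the same run had it been the target. So under $P$ the switch has probability at most $3/T$, and it adds at most $3$ to each expectation.

**(b)** We prove the following statement, for any $N$ with $N^{1-\delta_0}\ge60$. Suppose an algorithm makes at most $N^{1-\delta_0}/20$ expected mistakes on each of $u^+$ and $u^*$, and queries at most $2^k/6$ expected labels on $u^+$. Then it provides the procedure required by Lemma 5.

Simulate the stream, answer $+1$ to every query, and let $\mathcal L$ be the set of queried indices. Couple this run with the run on $u^*$, and let $M^+$ and $M^*$ be the two mistake counts. Let $D$ be the number of trials on which the targets differ. It is binomial, with mean $\mu\ge N^{1-\delta_0}/2\ge30$ by Lemma 2.

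If $c^*\notin\mathcal L$, the two runs make the same predictions, and so $M^++M^*\ge D$. Chebyshev's and Markov's inequalities give
$$\Pr(c^*\notin\mathcal L)\le\Pr(D\le\mu/2)+\Pr(M^++M^*>\mu/2)\le\frac4{30}+\frac25<\frac23.$$
This proves the statement.

For large $T$ we have $T^{\alpha-\delta}\le N^{1-\delta_0}/20$ and $T^{1-\alpha-\delta}\le2^k/6$. Both targets have margin $d^{-3}$, and $T=\mathrm{poly}(s)$. An efficient algorithm as in (b) would therefore give NP ⊆ BPP, by Lemma 5 and Fact 2. $\square$

Longer indices make the gaps exponential. The assumption needed is weaker than the randomized Exponential Time Hypothesis.

**Corollary 1** *Suppose that, for some $b>0$, satisfiability of circuits of size $s$ has no randomized algorithm running in time $2^{s^b}$.*

*(a) For all $\delta$ and $C$, statement (iii) of Theorem 1 fails even on sources for which $S$, $d$ and $\Lambda(P,\varepsilon^C)$ are polylogarithmic in $1/\varepsilon$.*

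*(b) Take any efficient algorithm whose expected number of mistakes on separable sequences is polynomial in $d$, $1/\gamma$ and $\ln T$. For infinitely many $T$ there is a source on which it queries $T/\mathrm{polylog}(T)$ labels in expectation for some target, while the algorithm of Theorem 2(a) has $\mathrm{polylog}(T)$ expected mistakes and labels for every target.*

*Proof.* Repeat the two proofs with $k=\lceil s^{b'}\rceil$. The reductions now take time $2^{O(k)}$, which contradicts the assumption through Fact 2 when $b'>0$ is small enough. For (a), note that $S=\mathrm{poly}(k)$ and $k=\Theta(\ln(1/\varepsilon))$.

For (b), take $\delta_0=1/2$, $N=s^K$ and $T=2^kN$. The dimension is polynomial in $s$, with an exponent independent of $K$. So for large $K$, the mistake bound at margin $d^{-3}$ is below $\sqrt N/20$. The algorithm must then, infinitely often, query more than $2^k/6=T/(6N)$ labels in expectation on $u^+$. Both $N$ and $d$ are polylogarithmic in $T$. $\square$

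**Remark 1** *The algorithm behind (5) and the basic algorithm of Theorem 2 run in polynomial time once they are told the $k$ bits of $c^*$. Finding these bits is the only hard step.*

**Remark 2** *There is also a gap when a mistake and a label have the same cost. Take $\alpha=1/2$, and let the basic algorithm query only the first $\lceil T^{1/4}\rceil$ bumps of index $c^*$. By the second property of $\mathcal E$, this adds $O(LT^{1/4})$ expected mistakes. Its total cost is thus $T^{1/4+O(\delta)}$, whereas efficient algorithms cannot guarantee $T^{1/2-\delta}$ unless NP ⊆ BPP.*

**Remark 3** *Theorem 1 is consistent with [15], where the benchmark must label a pool exactly. The proof of Lemma 2 shows that any bump is labelled $-1$ by a halfspace that is positive on all other indices. An exact algorithm must therefore query every index that occurs among the bumps of the pool. The savings in (5) come from ignoring the indices that can cause little error.*

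## 5 Conclusions and open problems

The rule of [6] shows that an efficient algorithm can skip labels without weakening its mistake bound. We have shown that, unless NP ⊆ BPP, no efficient rule comes close to skipping all the labels that could be skipped. In the worst case over sources that allow large savings, efficient algorithms are left with essentially the rates of random sampling. Guarantees for efficient algorithms must therefore rest on some property of the data stronger than small label complexity.

Two questions remain. (1) Remark 2 gives a quadratic gap for the sum of mistakes and labels. Can this gap be made superpolynomial? (2) Our sources are built from circuits. Does a comparable gap occur for a simple family, such as mixtures of a few Gaussians, under an average-case assumption?

## Footnotes

¹ Random choices with non-dyadic probabilities are implemented with enough seed bits that every point probability is correct within a factor $1\pm0.01$. The arguments leave room for this error, and we do not mention it again.

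## References

[1] Awasthi, P., Balcan, M.-F., and Long, P.M. (2017). The power of localization for efficiently learning linear separators with noise. *Journal of the ACM*, 63(6).

[2] Berman, P., and Schnitger, G. (1992). On the complexity of approximating the independent set problem. *Information and Computation*, 96(1).

[3] Blanc, G., Koch, C., Strassle, C., and Tan, L.-Y. (2025). Computational-statistical tradeoffs from NP-hardness. In *Proc. FOCS*.

[4] Bshouty, N., Cleve, R., Gavaldà, R., Kannan, S., and Tamon, C. (1996). Oracles and queries that are sufficient for exact learning. *JCSS*, 52(3).

[5] Castro, R.M., Hellström, F., and van Erven, T. (2023). Adaptive selective sampling for online prediction with experts. In *NeurIPS 36*.

[6] Cesa-Bianchi, N., Gentile, C., and Zaniboni, L. (2004). Worst-case analysis of selective sampling for linear-threshold algorithms. In *NIPS 17*. Extended version in *JMLR*, 7:1205–1230, 2006.

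[7] Daniely, A., Linial, N., and Shalev-Shwartz, S. (2013). More data speeds up training time in learning halfspaces over sparse vectors. In *NIPS 26*.

[8] Dasgupta, S. (2004). Analysis of a greedy active learning strategy. In *NIPS 17*.

[9] Dasgupta, S. (2005). Coarse sample complexity bounds for active learning. In *NIPS 18*.

[10] Dasgupta, S., Kalai, A.T., and Monteleoni, C. (2005). Analysis of Perceptron-based active learning. In *Proc. COLT*.

[11] Decatur, S., Goldreich, O., and Ron, D. (1999). Computational sample complexity. *SIAM Journal on Computing*, 29(3).

[12] Dekel, O., Gentile, C., and Sridharan, K. (2012). Selective sampling and active learning from single and multiple teachers. *JMLR*, 13.

[13] Diakonikolas, I., Kane, D.M., and Ma, M. (2024). Active learning of general halfspaces: label queries vs membership queries. arXiv:2501.00508.

[14] Goldreich, O., and Levin, L. (1989). A hard-core predicate for all one-way functions. In *Proc. STOC*.

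[15] Gonen, A., Sabato, S., and Shalev-Shwartz, S. (2013). Efficient active learning of halfspaces: an aggressive approach. *JMLR*, 14.

[16] Hanneke, S. (2007). Teaching dimension and the complexity of active learning. In *Proc. COLT*.

[17] Håstad, J. (1999). Clique is hard to approximate within $n^{1-\epsilon}$. *Acta Mathematica*, 182.

[18] Hegedűs, T. (1995). Generalized teaching dimensions and the query complexity of learning. In *Proc. COLT*.

[19] Jerrum, M., Valiant, L., and Vazirani, V. (1986). Random generation of combinatorial structures from a uniform distribution. *Theoretical Computer Science*, 43.

[20] Kumar, R., and Sivakumar, D. (1999). Proofs, codes, and polynomial-time reducibilities. In *Proc. IEEE Conference on Computational Complexity*.

[21] Laber, E.S., and Nogueira, L.T. (2004). On the hardness of the minimum height decision tree problem. *Discrete Applied Mathematics*, 144.

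[22] Price, E., and Zhou, Y. (2023). A competitive algorithm for agnostic active learning. In *NeurIPS 36*.

[23] Tosh, C., and Dasgupta, S. (2017). Diameter-based active learning. In *Proc. ICML*.

[24] Valiant, L., and Vazirani, V. (1986). NP is as easy as detecting unique solutions. *Theoretical Computer Science*, 47.

[25] Yan, S., and Zhang, C. (2017). Revisiting Perceptron: efficient and label-optimal learning of halfspaces. In *NIPS 30*.

[26] Zachos, S. (1988). Probabilistic quantifiers and games. *JCSS*, 36(3).

[27] Zuckerman, D. (2007). Linear degree extractors and the inapproximability of Max Clique and Chromatic Number. *Theory of Computing*, 3.
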